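# Double-Sided Bounds on the Value Function via a Constant Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate value function carries exact information about the optimal one. In entropy-regularized reinforcement learning, Adamczyk, Tiomkin and Kulkarni showed that one Bellman update of any bounded estimate yields upper and lower bounds on the optimal value function. We prove their theorem, in full generality, in a few lines. Adding a constant to the estimate leaves the bounds unchanged, so the estimate may be moved until it touches the optimal value function. In that position, each bound reduces to checking a sign. The same argument covers un-regularized problems and shows how loose the bounds can be.

## 1. Introduction

In reinforcement learning (RL), an agent often holds an estimate $Q$ of the optimal value function $Q^*$, taken from an earlier task or from ongoing training. The error $Q^*-Q$ is unknown. The Bellman residual $\Delta=\mathcal BQ-Q$, however, can be computed from the estimate and the model. The main result of Adamczyk, Tiomkin and Kulkarni (2023, Theorem 4.1) uses the extrema of this residual to bound $Q^*$ from both sides.

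Their proof represents the error as the optimal value function of a second task, and bounds that function by induction. Dynamic programming offers shorter routes, which still derive the size of the error from the size of the residual. Can this step be avoided?

It can, because the bounds are the same for $Q$ and $Q+c$. Choose the constant so that $Q$ touches $Q^*$ from above. Then $\mathcal BQ$ is already an upper bound on $Q^*$. Where the two functions touch, the update cannot lower $Q$, so $\sup\Delta\ge0$. The upper bound in the theorem therefore only adds a non-negative number to $\mathcal BQ$. The complete proof, in Appendix A.1, is no longer than this description and does not need a point of contact to exist.

**Main contributions**

1. A proof of the double-sided bounds on arbitrary state and action spaces that uses no auxiliary task, no iteration and no intermediate error estimate.
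2. A proof of the un-regularized bounds by the same argument.
3. As an application, a sharp estimate of the distance between each bound and $Q^*$.

## 2. Preliminaries

Let $\mathcal S$ and $\mathcal A$ be non-empty measurable spaces of states and actions, discrete or continuous. A task consists of a transition kernel $p(\cdot|s,a)$, a bounded reward $r$, a discount factor $\gamma\in(0,1)$, a prior policy $\pi_0(\cdot|s)$ and an inverse temperature $\beta>0$. Rewards and value functions are assumed measurable. Inequalities between functions are pointwise, and an unmarked $\sup$ or $\inf$ runs over the whole domain.

For bounded $Q:\mathcal S\times\mathcal A\to\mathbb R$, the soft state value and the soft Bellman update are

$$
V(s)=\frac1\beta\log\mathbb E_{a\sim\pi_0(\cdot|s)}\,e^{\beta Q(s,a)},
\qquad
\mathcal BQ(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}V(s').
\tag{1}
$$

As in the source paper, the optimal value function is the bounded solution of the soft Bellman equation (Ziebart 2010; Haarnoja et al. 2018):

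$$
Q^*=\mathcal BQ^*.
\tag{2}
$$

Two properties can be read off from (1). Exponentials, expectations and logarithms preserve order, and a factor $e^{\beta c}$ inside the logarithm adds $c$ to $V$. Hence

$$
Q_1\le Q_2\ \Longrightarrow\ \mathcal BQ_1\le\mathcal BQ_2,
\qquad\quad
\mathcal B(Q+c)=\mathcal BQ+\gamma c\quad(c\in\mathbb R).
\tag{3}
$$

These are the familiar conditions of Blackwell (1965). The proof uses only (2), (3) and boundedness.

## 3. Prior Work

For un-regularized problems, bounds of this form go back to MacQueen (1966) and Porteus (1971). The standard arguments for them carry over to the soft operator, so they belong in the comparison. We ask of each proof whether it needs (i) an auxiliary task or policy, (ii) an iteration or infinite series, and (iii) an estimate of the error in terms of the residual.

The proof in the source paper needs all three. By Cao, Cohen and Szpruch (2021), the estimate $Q$ is optimal for some reward. By Adamczyk, Arriojas, Tiomkin and Kulkarni (2023), the difference $Q^*-Q$ is then optimal for a task with reward $\Delta$. An induction on value iterates bounds this difference. The later version of the work (Adamczyk et al. 2024, Theorem 1) draws on the same two results.

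Textbook proofs sum a geometric series, either along the iterates $\mathcal B^nQ$ or in the value of a greedy policy (see Bertsekas 2012; Puterman 1994, Section 6.6). A variant shifts $Q$ until $\mathcal BQ\le Q$ and then invokes a comparison principle to conclude that $Q^*\le Q$. That principle needs its own proof, usually by iteration. Wolter and Sutter (2026, proof of Theorem 1) prove its mirror image this way for a robust soft operator.

The shortest earlier argument we know is folklore. It is the one-sided form of the usual error estimate for contractions (cf. Palais 2007), and Hamza and Chen (2026, Appendix A.4.7) give a recent instance for policy evaluation. In the present setting it runs as follows:

1. Put $m=\sup(Q^*-Q)$, and obtain $Q^*\le\mathcal B(Q+m)=\mathcal BQ+\gamma m$.
2. Subtract $Q$ and take suprema to get $m\le\sup\Delta+\gamma m$.
3. Absorb $\gamma m$ into the left side to get $m\le\sup\Delta/(1-\gamma)$.
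4. Substitute this estimate back into step 1.

This absorption argument is the closest to ours. We use the invariance of the statement to set $m=0$ at the outset. Steps 1 and 2 then become comparisons with no constants in them, and steps 3 and 4 disappear, at the cost of checking one cancellation. The two proofs rest on the same properties (3), and the saving here is small, since the absorption argument is already short. The saving over the other proofs is larger.

| Proof | (i) Auxiliary task or policy | (ii) Iteration or series | (iii) Error estimate |
|---|---|---|---|
| Source paper | yes | yes | yes |
| Textbook proofs | in some | yes | yes |
| Absorption | no | no | yes |
| This paper | no | no | no |

Moving one function until it touches another is an old device. It gives a standard proof of the bounds of Collatz (1942) on the Perron eigenvalue, and it underlies the sliding method for elliptic equations (Berestycki and Nirenberg 1991). We claim neither this device nor the shift invariance as new. The contribution is the proof obtained by combining them, which we have not seen given for these bounds.

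## 4. Results

We begin with the entropy-regularized theorem. All proofs are in the Technical Appendix.

**Theorem 1** (Adamczyk, Tiomkin and Kulkarni 2023, Theorem 4.1). *Let $Q$ be any bounded function on $\mathcal S\times\mathcal A$, define $V$ by (1), and put*

$$
\Delta(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p}V(s')-Q(s,a).
$$

*Then, at every $(s,a)$,*

$$
r(s,a)+\gamma\left(\mathbb E_{s'\sim p}V(s')+\frac{\inf\Delta}{1-\gamma}\right)
\ \le\ Q^*(s,a)\ \le\
r(s,a)+\gamma\left(\mathbb E_{s'\sim p}V(s')+\frac{\sup\Delta}{1-\gamma}\right).
$$

The dynamics may be stochastic, the prior need not have full support, and the extrema need not be attained.

Boundedness of $Q$ is also assumed in the source paper, and it cannot simply be dropped. Take one action, zero reward and the dynamics $s\mapsto s+1$ on $\{0,1,2,\dots\}$, so that $Q^*=0$. The estimate $Q(s)=-\gamma^{-s}$ has $\Delta=0$, and the upper bound would read $0\le-\gamma^{-s}$.

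### 4.1 Extension to Un-Regularized RL

Without regularization, $Q^*$ is the bounded solution of

$$
Q^*(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p}V^*(s'),
\qquad V^*(s)=\sup_aQ^*(s,a).
\tag{4}
$$

Shifting an estimate of $V^*$ gives the bounds of MacQueen and Porteus in action-value form.

**Theorem 2.** *Let $V$ be any bounded function on $\mathcal S$, and put*

$$
q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p}V(s'),\qquad \delta(s)=\sup_a q(s,a)-V(s).
$$

*Then the solution of (4) satisfies*

$$
q+\frac{\gamma}{1-\gamma}\inf\delta\ \le\ Q^*\ \le\ q+\frac{\gamma}{1-\gamma}\sup\delta.
$$

Theorem 4.9 of the source paper has $\Delta'(s,a)=q(s,a)-V(s)$ in place of $\delta$. It follows because $\sup\delta=\sup\Delta'$ and $\inf\delta\ge\inf\Delta'$.

## 5. Applications

The source paper uses Theorem 1 to clip value estimates during training, so it matters how far the clipping thresholds can lie from $Q^*$. The same shift answers this question.

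**Corollary 3.** *Let $L$ and $U$ be the lower and upper bounds in Theorem 1, and let $\omega=\sup(Q-Q^*)-\inf(Q-Q^*)$. Then*

$$
U-Q^*\le\frac{\gamma\,\omega}{1-\gamma},\qquad Q^*-L\le\frac{\gamma\,\omega}{1-\gamma},
$$

*and neither constant can be improved.*

In particular, an estimate that is wrong only by a constant, however large, gives $L=U=Q^*$.

## 6. Discussion

The proof explains the coefficient $\gamma/(1-\gamma)$ without a geometric series. It is the only number $k$ for which $\mathcal BQ+k\sup\Delta$ is unaffected by adding constants to $Q$. The shift used in the proof depends on the unknown $Q^*$, but an agent never has to compute it, since every shift gives the same bounds.

The log-sum-exp form of $V$ enters only through (3). The proof therefore applies unchanged to any operator on bounded functions that satisfies (3) and has a fixed point.

## Technical Appendix

Each statement is recalled before its proof.

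### A.1 Proof of the Double-Sided Bounds

**Theorem 1.** *For bounded $Q$ and $\Delta=\mathcal BQ-Q$,*

$$
\mathcal BQ+\frac{\gamma}{1-\gamma}\inf\Delta\ \le\ Q^*\ \le\ \mathcal BQ+\frac{\gamma}{1-\gamma}\sup\Delta .
$$

*Proof.* Adding a constant $c$ to $Q$ adds $\gamma c$ to $\mathcal BQ$ and $-(1-\gamma)c$ to $\Delta$, so it changes neither bound. Since $Q^*-Q$ is bounded, we may thus assume $\sup(Q^*-Q)=0$. Then $Q\ge Q^*$, so

$$
\mathcal BQ\ \ge\ \mathcal BQ^*=Q^*,
\qquad\text{and hence}\qquad
\sup\Delta\ \ge\ \sup(Q^*-Q)=0 .
$$

These two inequalities give the upper bound. For the lower bound, replace $\sup$ by $\inf$ and reverse each inequality. ∎

### A.2 Un-Regularized RL

**Theorem 2.** *For bounded $V$, with $q=r+\gamma\,\mathbb E_{s'}V(s')$ and $\delta=\sup_aq-V$,*

$$
q+\frac{\gamma}{1-\gamma}\inf\delta\ \le\ Q^*\ \le\ q+\frac{\gamma}{1-\gamma}\sup\delta.
$$

*Proof.* Adding $c$ to $V$ adds $\gamma c$ to $q$ and $-(1-\gamma)c$ to $\delta$, so we may assume $\sup(V^*-V)=0$. Then $V\ge V^*$, and (4) gives $q\ge Q^*$. Taking the supremum over actions and subtracting $V$ gives $\delta\ge V^*-V$, so $\sup\delta\ge0$. The upper bound follows. For the lower bound, replace the suprema over states by infima and reverse each inequality. ∎

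### A.3 Tightness

**Corollary 3.** *Both $U-Q^*$ and $Q^*-L$ are at most $\gamma\omega/(1-\gamma)$, and this is sharp.*

*Proof.* Shifting $Q$ changes none of $L$, $U$ and $\omega$, so we may assume $Q^*\le Q\le Q^*+\omega$. By (2) and (3), $\mathcal BQ\le Q^*+\gamma\omega$, and so $\Delta\le\mathcal BQ-Q^*\le\gamma\omega$. Therefore

$$
U-Q^*\le\gamma\omega+\frac{\gamma}{1-\gamma}\,\gamma\omega=\frac{\gamma\omega}{1-\gamma}.
$$

Shifting instead so that $Q^*-\omega\le Q\le Q^*$ gives $\mathcal BQ\ge Q^*-\gamma\omega$ and $\Delta\ge-\gamma\omega$. This proves the claim for $L$.

For sharpness, take two states, one action and zero reward, and let both states move to state 2. Then $Q^*=0$. The estimate $Q(1)=0$, $Q(2)=\omega$ has $\mathcal BQ\equiv\gamma\omega$ and $\sup\Delta=\gamma\omega$, so $U\equiv\gamma\omega/(1-\gamma)$. The estimate $-Q$ gives equality for $L$. ∎

## References

- Adamczyk, J.; Arriojas, A.; Tiomkin, S.; and Kulkarni, R. V. 2023. Utilizing prior solutions for reward shaping and composition in entropy-regularized reinforcement learning. *AAAI*.
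- Adamczyk, J.; Makarenko, V.; Tiomkin, S.; and Kulkarni, R. V. 2024. Boosting soft Q-learning by bounding. arXiv:2406.18033.
- Adamczyk, J.; Tiomkin, S.; and Kulkarni, R. V. 2023. Leveraging prior knowledge in reinforcement learning via double-sided bounds on the value function. arXiv:2302.09676.
- Berestycki, H.; and Nirenberg, L. 1991. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* 22.
- Bertsekas, D. P. 2012. *Dynamic Programming and Optimal Control*, Vol. II, 4th ed. Athena Scientific.
- Blackwell, D. 1965. Discounted dynamic programming. *Ann. Math. Statist.* 36.
- Cao, H.; Cohen, S. N.; and Szpruch, Ł. 2021. Identifiability in inverse reinforcement learning. *NeurIPS*.
- Collatz, L. 1942. Einschließungssatz für die charakteristischen Zahlen von Matrizen. *Math. Z.* 48.
- Haarnoja, T.; Zhou, A.; Abbeel, P.; and Levine, S. 2018. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. *ICML*.
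- Hamza, I.; and Chen, Z. 2026. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- MacQueen, J. B. 1966. A modified dynamic programming method for Markovian decision problems. *J. Math. Anal. Appl.* 14.
- Palais, R. S. 2007. A simple proof of the Banach contraction principle. *J. Fixed Point Theory Appl.* 2.
- Porteus, E. L. 1971. Some bounds for discounted sequential decision processes. *Management Science* 18.
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Wolter, A. F.; and Sutter, T. 2026. A centered convex Q-formulation and primal-dual first-order methods for robust MDPs. arXiv:2612.36835.
- Ziebart, B. D. 2010. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University.
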